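# Sharp Noise Thresholds for Vertex Component Analysis and VCA-Initialized N-FINDR

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Vertex component analysis (VCA) and N-FINDR recover the endmembers of a noiseless hyperspectral image that contains pure pixels. We determine how much noise they withstand. We consider $L$ dimension-reduced pixels, $N$ linearly independent endmembers with pure pixels, and arbitrary noise that is fixed before VCA draws its Gaussian directions. Let $\varepsilon$ be the largest noise norm divided by the smallest singular value of the endmember matrix. For $N^2\le L\le N^{O(1)}$ and a fixed success probability, the worst case threshold of VCA is $\varepsilon\asymp 1/(N\log N)$. If VCA is followed by N-FINDR, in its alternating form AVMAX, the threshold becomes $\varepsilon\asymp 1/(\sqrt N\log N)$. One cycle attains this order, and further cycles cannot improve it. It is within a logarithmic factor of a noise level at which even the global optimum of Winter's maximum-volume criterion can fail. Neither threshold involves the condition number. In contrast, successive volume maximization followed by any number of AVMAX cycles can fail at arbitrarily small $\varepsilon$ on ill-conditioned data.

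***Index Terms*—** Endmember extraction, N-FINDR, noise robustness, separable nonnegative matrix factorization, simplex volume maximization, vertex component analysis.

## I. INTRODUCTION

Two of the most widely used endmember extraction methods are N-FINDR [2], [3] and vertex component analysis (VCA) [4]. N-FINDR exchanges pixels to enlarge a simplex. VCA repeatedly selects the most extreme pixel along a random direction orthogonal to its earlier selections.

Chan, Ma, Ambikapathi, and Chi [1] related both methods to Winter's maximum-volume problem. They derived alternating volume maximization (AVMAX), which is a form of N-FINDR, and successive volume maximization (SVMAX), which resembles VCA. They proved that, with pure pixels and no noise, SVMAX is exact, and that one AVMAX cycle is exact if its updates are unique. They expected AVMAX to converge quickly at high signal-to-noise ratio, and supported this by simulation.

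The noise theory developed since then mainly concerns SVMAX, also called the successive projection algorithm. Let $\varepsilon$ be the noise level relative to the smallest singular value of the endmember matrix, and let $\kappa$ be the conditioning of that matrix. Gillis and Vavasis [5] proved that SVMAX tolerates $\varepsilon\lesssim 1/(\sqrt N\kappa^2)$; see [6], [7] for refinements and tightness results. Arora *et al.* [8] added a cycle of volume maximization, which improves the error bound but leaves the noise condition dependent on $\kappa$. Preconditioning by semidefinite programming removes $\kappa$. It gives $\varepsilon\lesssim N^{-3/2}$ [9], and $\varepsilon\lesssim N^{-1/2}$ by Mizutani's analysis [10].

The dependence on $\kappa$ matters because spectrally similar materials make it large. Meanwhile, the random directions of VCA have been regarded as a source of fragility [5]. We show that they remove this dependence.

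### A. Contributions and Related Works

All results assume pure pixels and dimension-reduced data, with noise independent of VCA's directions. For a fixed success probability, they are as follows.

1. SVMAX followed by AVMAX has no positive tolerance independent of $\kappa$, even for $N=3$ (Theorem 1).
2. VCA identifies all endmembers if $\varepsilon\lesssim 1/(N\sqrt{\log N\log L})$, for every $\kappa$ (Theorem 2).
3. VCA followed by one AVMAX cycle does so if $\varepsilon\lesssim 1/\sqrt{N\log N\log L}$, for every $\kappa$. After $O(\log N)$ cycles, every selected pixel has purity at least $1-4\varepsilon$ (Theorem 3).
4. Both conditions are sharp up to constants for $N^2\le L\le N^{O(1)}$ (Theorem 4). Winter's criterion itself can fail at $\varepsilon=N^{-1/2}$ (Property 1).

Theorem 3 does not exceed the tolerance in [10]. It comes within logarithmic factors of it with two standard pixel searches, at a cost of $O(N^2L)$ operations.

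The closest earlier guarantee is that of Bhattacharyya and Kannan [11] for a VCA-type method with subset averaging. Their noise model differs from ours, and their tolerance decays with the conditioning and with a high power of $N$. Nonadaptive random directions are analyzed in [12], [13], where the number of directions depends on the shape of the polytope. Noiseless VCA is reviewed in [14]. It is known that N-FINDR depends on its initialization and can stop at a nonglobal maximum [15], [16].

Two of our tools have precedents. Bounding the probability of a near tie by translating the random objective is the idea behind isolation and winner-gap lemmas [17], [18]. Perturbed edge midpoints, which appear in our counterexamples, were used as test data in [5]. The main new step is to control VCA *after* it has made mistakes. We show that, below the second threshold, its mistakes involve only disjoint pairs of endmembers, which AVMAX repairs.

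### B. Organization of This Paper and Notations

Section II states the model. Sections III, IV, and V treat SVMAX, VCA, and VCA followed by AVMAX. Section VI gives the lower bounds, and Section VII concludes. The longer proofs are in the Appendix.

We write $\mathbf e_i$ for a unit coordinate vector and $\mathbf 1$ for the all-one vector. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_F$ are the maximum absolute column sum, the spectral norm, and the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences and have not been optimized.

## II. PROBLEM STATEMENT AND ALGORITHMS

### A. Problem Statement and Assumptions

The data are

$$\mathbf x[n]=\mathbf A\mathbf s[n]+\mathbf z[n]\in\mathbb R^N,\qquad n=1,\dots,L,\tag{1}$$

where $N\ge2$ and the following assumptions hold.

- **(A1)** Each $\mathbf s[n]$ is nonnegative and sums to one.
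- **(A2)** $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]$ is invertible.
- **(A3)** For every $i$, some pixel has $\mathbf s[n]=\mathbf e_i$.

The noise vectors are arbitrary but fixed. Define

$$\varepsilon=\frac{\max_n\|\mathbf z[n]\|_2}{\sigma_{\min}(\mathbf A)},\qquad \kappa=\frac{\max_i\|\mathbf a_i\|_2}{\sigma_{\min}(\mathbf A)}.$$

Affine set fitting followed by appending a coordinate equal to one, as in [1], produces data of the form (1). Here $\mathbf A$ and $\mathbf z[n]$ refer to the reduced data.

Our positive results do not need the constant coordinate, but all our counterexamples can be put in that form. Their pixels and endmembers lie on a common hyperplane that misses the origin. A rotation and a scaling then make the last coordinate one, without affecting $\varepsilon$ or the algorithms.

A selection $n_1,\dots,n_N$ has *impurity at most $t$* if $s_{\pi(k)}[n_k]\ge1-t$ for all $k$ and some permutation $\pi$. In that case

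$$\|\mathbf x[n_k]-\mathbf a_{\pi(k)}\|_2\le(2\kappa t+\varepsilon)\,\sigma_{\min}(\mathbf A).$$

### B. The Algorithms

Let $\mathbf P_k^\perp$ project onto the orthogonal complement of $\mathbf x[n_1],\dots,\mathbf x[n_{k-1}]$. Each procedure below runs through $k=1,\dots,N$, with ties broken arbitrarily.

- **SVMAX** chooses $n_k$ to maximize $\|\mathbf P_k^\perp\mathbf x[n]\|_2$.
- **VCA** draws a fresh standard Gaussian vector $\boldsymbol\xi_k$, sets $\mathbf g_k=\mathbf P_k^\perp\boldsymbol\xi_k$, and chooses $n_k$ to maximize $|\mathbf g_k^T\mathbf x[n]|$.
- **One AVMAX cycle** starts from a selection and replaces $n_k$ by an index that maximizes $|\det[\mathbf x[n_1],\dots,\mathbf x[n_N]]|$, with the other indices fixed.

Our results also hold if AVMAX maximizes the signed determinant, oriented so that its initial value is positive. By VCA we mean the selection rule above, which is the form in [1, Remark 4]. We do not analyze the preprocessing or the special first direction used in [4].

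## III. INSTABILITY OF THE DETERMINISTIC METHODS

The noiseless guarantees in [1] hold for every $\kappa$. This uniformity is lost under any positive noise.

**Theorem 1:** For every $\varepsilon_0\in(0,1]$ there is an image satisfying (A1)–(A3), with $N=3$, $L=6$, and $\varepsilon\le\varepsilon_0$, on which SVMAX selects three pixels that are each an equal mixture of two endmembers. Starting from this selection, every AVMAX update has a unique maximizer, which is the current pixel.

*Proof:* See Appendix A. ∎

*Remark 1:* Starting AVMAX from randomly chosen pixels does not give a uniform guarantee either. If the three mixed pixels are repeated many times, a random nondegenerate start consists of them with probability arbitrarily close to one.

## IV. VERTEX COMPONENT ANALYSIS

Fix a failure probability $\alpha\in(0,1/2]$ and put

$$\lambda=\sqrt{\ln(N/\alpha)\ln(L/\alpha)}.$$

### A. Endmember Identifiability

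**Theorem 2 (Noise Tolerance of VCA):** There are absolute constants $c,C>0$ such that the following holds under (A1)–(A3). If

$$\varepsilon\le\frac{c\,\alpha}{N\lambda},$$

then, with probability at least $1-\alpha$, the VCA selection has impurity at most $\min\{10^{-3},\,CN\lambda\varepsilon/\alpha\}$.

*Proof:* See Appendices B–D. ∎

*Remark 2:* Although VCA and SVMAX look alike, they respond differently to noise. SVMAX separates vertices from mixtures through the curvature of the norm, which is weak between nearby endmembers far from the origin. VCA separates them through a random gap between their scores, and this gap does not shrink with their distance from the origin.

### B. The Structure of VCA's Mistakes

At higher noise levels, VCA can select many mixed pixels. The next lemma describes how they are arranged.

**Lemma 1 (Pair Structure):** There is an absolute constant $c>0$ such that the following holds under (A1)–(A3). Suppose that

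$$\varepsilon\le\frac{c\,\alpha}{\sqrt N\lambda}.\tag{2}$$

With probability at least $1-\alpha$, there are probability vectors $\mathbf p_1,\dots,\mathbf p_N$, called *templates*, such that the VCA selection satisfies

$$\|\mathbf A^{-1}\mathbf x[n_k]-\mathbf p_k\|_1\le10^{-3}\quad\text{for all }k.$$

Moreover, $\{1,\dots,N\}$ splits into singletons and pairs, among which the templates are distributed as follows.

1. A singleton $\{j\}$ has the template $\mathbf e_j$.
2. A pair $\{j,j'\}$ has two templates. The earlier one, $\mathbf p$, is supported on the pair and has $p_{j'}\ge0.4$. The later one is $\mathbf e_j$.

*Proof:* See Appendices B–D. ∎

The intuition is that a typical endmember takes part in a near tie with probability of order $\varepsilon\lambda$. Entangling three endmembers requires two near ties. We therefore expect about $N\varepsilon\lambda$ pairs and $N(\varepsilon\lambda)^2$ triples. The proof must also show that earlier mistakes do not make later ties much more likely.

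## V. ALTERNATING VOLUME MAXIMIZATION AFTER VCA

**Theorem 3 (Noise Tolerance and Convergence):** Assume (A1)–(A3) and (2), with $c$ a sufficiently small absolute constant. Start AVMAX from the VCA selection, in the order in which it was made. With probability at least $1-\alpha$, simultaneously for all $r\ge1$, the selection after $r$ cycles has impurity at most

$$3\varepsilon+(5\sqrt N\varepsilon)^r.\tag{3}$$

In particular, the impurity is at most $10^{-3}$ after one cycle, and at most $4\varepsilon$ once $r\ge2+\frac16\log_{10}N$.

*Proof:* See Appendix E. ∎

For this initialization, Theorem 3 establishes the rapid approach to the true endmembers anticipated in [1]. VCA and each AVMAX cycle cost $O(N^2L)$ operations.

*Remark 3:* The final impurity has optimal order. For $\mathbf A=\mathbf I$, noise of norm $\varepsilon$ can make a pixel of impurity $\varepsilon/\sqrt2$ coincide with a pure pixel.

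*Remark 4:* VCA can itself be viewed as a first AVMAX cycle. Before update $k$, fill positions $k+1,\dots,N$ with fresh standard Gaussian vectors. The normal to the $N-1$ fixed columns is then uniformly distributed among the directions orthogonal to the earlier selections. Maximizing the absolute determinant is therefore exactly a VCA step.

## VI. SHARPNESS

**Theorem 4 (Matching Lower Bounds):** Fix $\omega>0$ and let $N\to\infty$. For each of the following statements, there are images that satisfy (A1)–(A3), have $L\le N^2$, and make the statement true.

1. The noise satisfies $\varepsilon\le\omega/(N\ln N)$, and VCA selects an equal mixture of two endmembers with probability at least $1-e^{-c\omega}-o(1)$.
2. The noise satisfies $\varepsilon\le\omega/(\sqrt N\ln N)$, and, with probability at least $1-e^{-c\omega^2}-o(1)$, the selection contains at least three such mixtures after VCA and after every subsequent AVMAX cycle.

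*Proof:* See Appendix F. ∎

For fixed $\alpha$ and $L\le N^{O(1)}$, we have $\lambda\asymp\log N$. Pixels may be duplicated, so Theorem 4 matches Theorems 2 and 3 throughout $N^2\le L\le N^{O(1)}$, including the logarithms.

Solving Winter's problem exactly could gain at most one logarithmic factor in this range.

**Property 1 (Limit of Winter's Criterion):** For every even $N$ there is an image satisfying (A1)–(A3), with $\varepsilon=N^{-1/2}$, in which every maximum-volume selection contains a pixel with abundance vector $\mathbf 1/N$.

*Proof:* Take $\mathbf A=\mathbf I$ and $\mathbf v\in\{\pm1\}^N$ with $\mathbf 1^T\mathbf v=0$. Let the pure pixels be $\mathbf e_i-v_i\mathbf v/N$, and add the pixel $\mathbf 1/N+\mathbf v/N$. Every noise vector has norm $N^{-1/2}$. The pure pixels span exactly $\mathbf v^\perp$, and the added pixel lies outside it. Hence selections of positive volume exist, and all of them contain the added pixel. ∎

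## VII. CONCLUSION

Under the pure pixel model with $N^2\le L\le N^{O(1)}$, the worst case relative noise threshold is of order $1/(N\log N)$ for VCA and $1/(\sqrt N\log N)$ for VCA followed by AVMAX. Random directions remove the dependence on conditioning, and volume maximization repairs the pairwise mistakes that they leave. These are order-of-magnitude statements, and our constants are too conservative to predict the signal-to-noise ratio needed for a particular scene. The sharp thresholds under independent Gaussian noise and random abundances are not determined here.

## APPENDIX

### A) Proof of Theorem 1

Put $D_2=2/\varepsilon_0$, and let $D_1\ge D_2$ be large. Each pixel has the form $\mathrm{diag}(D_1,D_2,1)\,\mathbf c$. The three pure pixels are noiseless and have

$$\mathbf c=(1,-1,1),\quad(1,1,-1),\quad(-1,1,1).$$

The matrix with these columns has singular values $2,2,1$, so $\sigma_{\min}(\mathbf A)\ge1$. The pairwise midpoints of the columns are the unit coordinate vectors. Perturb the midpoints to

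$$\mathbf m_1=(1+2\phi,-\phi,-\phi),\quad \mathbf m_2=(0,1+\theta,-\theta),\quad \mathbf m_3=(0,-\theta,1+\theta),$$

where $\phi=\varepsilon_0/(4D_1)$ and $\theta=\varepsilon_0/(2D_2)$. Each noise vector has norm at most $\varepsilon_0$, and all six vectors sum to one.

The coordinates of $\mathbf c$ in the basis $\mathbf m_1,\mathbf m_2,\mathbf m_3$ are

$$f_1=\frac{c_1}{1+2\phi},\qquad f_{2,3}=\frac{c_2+c_3}{2}+\phi f_1\pm\frac{c_2-c_3}{2(1+2\theta)}.$$

For large $D_1$, all three have absolute value less than one at each pure pixel. Replacing $\mathbf m_k$ by $\mathbf c$ multiplies the determinant by $f_k$. This proves the assertion about AVMAX.

For large $D_1$ we have $D_1+\varepsilon_0/2>(D_1^2+D_2^2+1)^{1/2}$, so SVMAX first selects $\mathbf m_1$. The direction of that pixel is $\mathbf e_1+O(D_1^{-2})$. As $D_1\to\infty$, the residual of each pixel therefore tends to its last two coordinates. Since $D_2+\varepsilon_0/2>(D_2^2+1)^{1/2}$, the second selection is $\mathbf m_2$. The final residual norm is proportional to $|f_3|$, so the third selection is $\mathbf m_3$. ∎

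### B) Deterministic Analysis of a VCA Run

Scale the data so that $\sigma_{\min}(\mathbf A)=1$, and write

$$\mathbf y[n]=\mathbf A^{-1}\mathbf x[n]=\mathbf s[n]+\boldsymbol\zeta[n],\qquad \mathbf y_k=\mathbf y[n_k].$$

By taking $c$ small, we may assume $\sqrt N\varepsilon\le10^{-4}$. Thus $\|\boldsymbol\zeta[n]\|_2\le\varepsilon$ and $\|\boldsymbol\zeta[n]\|_1\le10^{-4}$. Put $\eta=10^{-3}$.

*Regular states.* We maintain a partition of $\{1,\dots,N\}$ into blocks. Each selected pixel is assigned to a block and has a template $\mathbf p_k$, a probability vector supported on that block. The state is *regular* if

$$t_k:=\|\mathbf s[n_k]-\mathbf p_k\|_1\le\eta/2$$

for each selected pixel, and every block has one of these four forms:

- a *fresh singleton*, with no template;
- a *closed singleton* $\{j\}$, with template $\mathbf e_j$;
- an *open pair* $\{j,j'\}$, with one template $\mathbf p$;
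- a *closed pair* $\{j,j'\}$, with templates $\mathbf p$ and then $\mathbf e_j$, where $p_{j'}\ge0.4$.

In a regular state, $\|\mathbf y_k-\mathbf p_k\|_1\le\eta$. Initially all blocks are fresh singletons. Fresh singletons and open pairs are called *live*. An index $j$ is *eligible* if it is a fresh singleton, or if it belongs to an open pair $\{j,j'\}$ with $p_{j'}\ge0.4$. Every live block has an eligible index.

**Lemma 2:** In a regular state, the selected pixels are linearly independent. There is a matrix $\mathbf W=\mathbf I-\mathbf K$ such that $\mathbf W\mathbf y_k=\mathbf p_k$ for every selected pixel, and

$$\|\mathbf K\|_1\le5\eta,\qquad \|\mathbf K\|_F\le1+5\Big(\sum_kt_k^2\Big)^{1/2}.\tag{4}$$

*Proof:* For each live block, append $\mathbf e_j$, with $j$ eligible, both to the templates and to the selected vectors. This gives square matrices $\mathbf P$ and $\mathbf Y=\mathbf P+\mathbf Q+\mathbf Z$. The columns of $\mathbf Q$ and $\mathbf Z$ are $\mathbf s[n_k]-\mathbf p_k$ and $\boldsymbol\zeta[n_k]$, with zeros in the appended positions.

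Up to permutations, $\mathbf P$ is block diagonal. On a pair,

$$\mathbf e_{j'}=(\mathbf p-p_j\mathbf e_j)/p_{j'},\tag{5}$$

which gives $\|\mathbf P^{-1}\|_1\le4$ and $\|\mathbf P^{-1}\|_2\le4$. Hence $\mathbf Y$ is invertible. Set

$$\mathbf W=\mathbf P\mathbf Y^{-1}=\big(\mathbf I+(\mathbf Q+\mathbf Z)\mathbf P^{-1}\big)^{-1}.$$

The Neumann series gives $\|\mathbf K\|_1\le4\eta/(1-4\eta)\le5\eta$.

Next, $\mathbf K=\mathbf W(\mathbf Q+\mathbf Z)\mathbf P^{-1}$. The $k$th column of $\mathbf W\mathbf Q$ has $\ell_1$ norm at most $1.005\,t_k$. Also $\|\mathbf W\mathbf Z\|_F\le10^{-4}(1+\|\mathbf K\|_F)$. Therefore

$$\|\mathbf K\|_F\le4.02\Big(\sum_kt_k^2\Big)^{1/2}+4\cdot10^{-4}(1+\|\mathbf K\|_F),$$

which implies (4). ∎

*Test vectors.* Let $\mathcal V$ be the orthogonal complement of the vectors $\mathbf y_k$ selected so far. A *test vector* for an eligible index $j$ in block $B$ is a vector $\mathbf v\in\mathcal V$ with

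$$v_j=1,\qquad |v_i|\le1/10\quad(i\notin B).$$

Take the least Euclidean norm of a test vector for $j$, and let $\rho_B\ge1$ be its maximum over the eligible $j\in B$.

Let $\mathbf W=\mathbf I-\mathbf K$ come from the present state *or any later regular state*. Denote the rows of these matrices by $\mathbf w_i^T$ and $\mathbf k_i^T$. For a fresh singleton $\{j\}$, consider $\mathbf w_j$. For an open pair, consider $\mathbf w_j-(p_j/p_{j'})\mathbf w_{j'}$, where $p_j/p_{j'}\le1.5$.

Because $\mathbf W\mathbf y_k=\mathbf p_k$, this vector lies in the present space $\mathcal V$. Its $j$th entry is at least $0.9875$, and its entries outside $B$ have magnitude at most $0.0125$. Dividing by the $j$th entry gives a test vector of norm at most $2(1+\sum_{i\in B}\|\mathbf k_i\|_2)$. Thus

$$\rho_B^2\le12\Big(1+\sum_{i\in B}\|\mathbf k_i\|_2^2\Big).\tag{6}$$

Since $\|\mathbf K\|_F^2\le25\eta^2N$, we also have $\rho_B\le4\sqrt N$.

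*Regular steps.* Put $\delta=\varepsilon\sqrt{2\ln(8NL/\alpha)}$, and fix $\tau>0$ with $\tau\ge16\delta/\eta$. Consider a VCA step from a regular state, with direction $\mathbf g$. Define

$$\mathbf u=\mathbf A^T\mathbf g\in\mathcal V,\qquad m=\|\mathbf u\|_\infty.$$

Almost surely $m>0$. Let $j$ be the first index attaining $m$. Its block $B$ is the *leading block*. Let $j'$ maximize $|u_i|$ outside $B$, and put $\Delta=m-|u_{j'}|$. If there is no index outside $B$, put $\Delta=m$. Empty maxima below are zero.

The step is *regular* if $|\mathbf g^T\mathbf z[n]|\le\delta$ for all $n$, if $m>10\tau$, and if one of the following holds.

- *Clean step:* $\Delta>\tau$.
- *Pairing step:* $\Delta\le\tau$, both $j$ and $j'$ are fresh singletons, and $|u_i|<m-\tau$ for every other $i$.

**Lemma 3:** In a regular state, every $i$ with $|u_i|\ge0.9m$ is eligible. A clean step closes the leading block, and a pairing step creates the open pair $\{j,j'\}$. In both cases the state remains regular, and the new template satisfies

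$$t_k\le8\delta/\max\{\Delta,\tau\}.\tag{7}$$

*Proof:* Every existing template satisfies $|\mathbf u^T\mathbf p_l|=|\mathbf u^T(\mathbf p_l-\mathbf y_l)|\le\eta m$. By (5), $|u_i|\le4\eta m$ on closed blocks. If $i$ belongs to an open pair $\{i,i'\}$ and $|u_i|\ge0.9m$, then $0.9(1-p_{i'})\le p_{i'}+\eta$. This gives $p_{i'}\ge0.4$ and proves the first claim.

A pure pixel of $j$ has score at least $m-\delta$. Hence, for some sign $\chi$, the abundance vector $\mathbf s$ of the selected pixel satisfies

$$\sum_is_i(m-\chi u_i)\le2\delta.\tag{8}$$

All terms are nonnegative. In a pairing step, (8) bounds the mass outside $\{j,j'\}$ by $2\delta/\tau$. We take the normalized restriction of $\mathbf s$ to this pair as the template, and obtain $t_k\le4\delta/\tau$.

In a clean step, (8) gives an index $i$ with $\chi u_i\ge m-2\delta$. It lies in $B$ and is eligible. If $B=\{i,i'\}$ is a pair, then $p_{i'}\chi u_{i'}\le\eta m$, so $\chi u_{i'}\le m/2$. Thus every $l\ne i$ has $m-\chi u_l\ge\Delta/2$. By (8), $1-s_i\le4\delta/\Delta$. The template $\mathbf e_i$ closes $B$ and satisfies (7). ∎

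### C) Probability of Near Ties

Let $R\ge1$, $\beta=e^{-R^2/2}$, and $q=\tau R$. Assume that

$$q\sqrt N\le1/100.\tag{9}$$

In this subsection, probabilities are conditional on a past in which all steps were regular. The vector $\mathbf g$ is then standard Gaussian on the complement of the selected pixels.

We first record a translation inequality. If $\mathbf v\in\mathcal V$ and $\|\mathbf v\|_2\le1/R$, then $\mathbf h=\mathbf A^{-T}\mathbf v$ lies in that complement and has norm at most $1/R$. For a measurable set $E\subset\mathcal V$,

$$\Pr(\mathbf u\in E+\mathbf v)=\mathbb E\big[1_{\{\mathbf u\in E\}}e^{-\mathbf h^T\mathbf g-\|\mathbf h\|_2^2/2}\big]\ge e^{-3/2}\big(\Pr(\mathbf u\in E)-\beta\big),$$

because $\Pr(\mathbf h^T\mathbf g>1)\le\beta$. Consequently, if $J$ such translates of $E$ are disjoint subsets of a set $G$, then

$$\Pr(E)\le5\Pr(G)/J+\beta.\tag{10}$$

For a live block $B$, let $\pi_B$ be the probability that it leads. Call $B$ *contested at level $t$* if some eligible $j\in B$ satisfies

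$$\Big||u_j|-\max_{i\notin B}|u_i|\Big|\le t.$$

A *triple tie* is the event that the two largest magnitudes belong to fresh singletons and a third magnitude is at least $m-\tau$.

**Lemma 4:** If $0<3tR\rho_B\le1$, then

$$\Pr(B\text{ is contested at level }t)\le120\,tR\rho_B\pi_B+4\beta.\tag{11}$$

Moreover, with sums taken over live blocks,

$$\Pr(\Delta\le t)\le120\,tR\sum_B\rho_B\pi_B+4N\beta\qquad(t>0),\tag{12}$$

$$\Pr(\text{triple tie})\le Cq^2\sum_B\rho_B^2\pi_B+CN^2\beta.\tag{13}$$

*Proof:* Fix an eligible $j\in B$, a sign $\chi$, and a test vector $\mathbf v$ for $j$ of norm at most $\rho_B$. Put

$$D(\mathbf u)=\chi u_j-\max_{i\notin B}|u_i|,\qquad E=\{|D|\le t\}.$$

Adding $h\chi\mathbf v$, with $h\ge0$, raises $D$ by at least $0.9h$. Therefore the sets

$$E+3lt\chi\mathbf v,\qquad l=1,\dots,J=\lfloor1/(3tR\rho_B)\rfloor,$$

are disjoint, and $B$ leads on each of them. Since $J\ge1/(6tR\rho_B)$, inequality (10) gives $\Pr(E)\le30tR\rho_B\pi_B+\beta$. There are at most four choices of $(j,\chi)$, which proves (11).

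If $B$ leads and $\Delta\le t$, then $B$ is live and contested, by Lemma 3. The right side of (11) thus bounds the probability of this event when $3tR\rho_B\le1$. Otherwise it is at least $\pi_B$ and is again a bound. Summing over $B$ proves (12).

For (13), fix fresh singletons $j,j'$, named so that $\rho:=\rho_{\{j\}}\ge\rho_{\{j'\}}$. Fix signs $\chi,\chi'$, and write $M(\mathbf u)=\max_{i\ne j,j'}|u_i|$. Let $E$ be the event that both $\chi u_j$ and $\chi'u_{j'}$ lie in $[M,M+\tau]$. These events cover all triple ties.

Combine the two test vectors to obtain $\mathbf v\in\mathcal V$ with $\chi v_j=\chi'v_{j'}=1$. The coefficients have magnitude at most $10/9$. Thus $\|\mathbf v\|_2\le3\rho$, and all other entries of $\mathbf v$ have magnitude at most $2/9$. Adding $h\mathbf v$ preserves $\chi u_j-\chi'u_{j'}$ and raises $\chi u_j-M$ by at least $7h/9$. Hence the sets

$$E+2l\tau\mathbf v,\qquad l=1,\dots,\lfloor1/(6q\rho)\rfloor,$$

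are disjoint subsets of

$$G_{jj'}=\big\{|u_j|>M,\ |u_{j'}|>M,\ \big||u_j|-|u_{j'}|\big|\le\tau\big\}.$$

By (9), $6q\rho\le1$, so (10) gives $\Pr(E)\le60q\rho\Pr(G_{jj'})+\beta$. For fixed $j$, the events $G_{jj'}$ are disjoint, and each implies that $\{j\}$ is contested at level $\tau$. Summing over signs and pairs and applying (11) yields

$$\Pr(\text{triple tie})\le\sum_{j\text{ fresh}}240q\rho_{\{j\}}\big(120q\rho_{\{j\}}\pi_{\{j\}}+4\beta\big)+2N^2\beta.$$

This proves (13). ∎

### D) Proofs of Theorem 2 and Lemma 1

Let $T$ be the first irregular step, or $N$ if there is none. For $k\le T$, let $\rho_k$ be the value of $\rho_B$ for the leading block at step $k$, and let $\Delta_k$ be the gap at that step. The event $\{k\le T\}$ is determined before step $k$. On taking expectations, the sums in Lemma 4 therefore become expectations of $\rho_k$ or $\rho_k^2$ on this event.

Use (6) with the matrix $\mathbf K$ of the *last* regular state, which is valid for every $k\le T$. An index lies in the leading block at most twice: once while fresh, and once in an open pair. Consequently, on every run,

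$$\sum_{k\le T}\rho_k\le\sum_{k\le T}\rho_k^2\le12(N+2\|\mathbf K\|_F^2)\le13N.\tag{14}$$

Define $\Phi=\sum_{k\le T}\min\{1,\tau/\Delta_k\}^2$. The identity

$$\mathbb E\min\{1,\tau/\Delta\}^2=\int_\tau^\infty2\tau^2t^{-3}\Pr(\Delta\le t)\,dt,$$

together with (12) and (14), gives

$$\mathbb E\Phi\le CqN+4N^2\beta.\tag{15}$$

The number of pairing steps up to $T$ is at most $\Phi$. By (4) and (7), $\|\mathbf K\|_F^2\le2+50\Phi$. Each open pair leads at most once, and different pairs are disjoint. Thus (6) gives the finer estimate

$$\sum_{\substack{k\le T\\ \text{an open pair leads}}}\rho_k\le12(\Phi+\|\mathbf K\|_F^2)\le C(1+\Phi).\tag{16}$$

The first irregular step has one of four causes.

1. Some $|\mathbf g_k^T\mathbf z[n]|$ exceeds $\delta$. A Gaussian tail bound and a union bound give total probability at most $\alpha/4$.
2. We have $m\le10\tau$. Then $\|\mathbf g_k\|_2\le\|\mathbf u\|_2\le10\tau\sqrt N$. In dimension $d=N-k+1$, this has probability at most $(10\tau\sqrt N)^d$. By (9), the total is at most $20q\sqrt N$.
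3. There is a triple tie. By (13) and (14), the total probability is at most $Cq^2N+CN^3\beta$.
4. An open pair is contested at level $\tau$. By (11), (15), and (16), the total probability is at most $Cq(1+qN)+CN^3\beta$.

This list is exhaustive. Indeed, if $m>10\tau$ and $\Delta\le\tau$, then both $j$ and $j'$ are eligible by Lemma 3. If either lies in an open pair, that pair is contested. Otherwise there is a triple tie, or the conditions for pairing hold.

Choose $\beta=\alpha/(C_0N^3)$, with $C_0$ a sufficiently large absolute constant. Using (9), and bounding the probability of any pairing step by $\mathbb E\Phi$, we obtain

$$\Pr(\text{some step is irregular})\le\alpha/2+Cq\sqrt N,\tag{17}$$

$$\Pr(\text{some step is irregular or pairing})\le\alpha/2+CqN.\tag{18}$$

Since $L\ge N$, our choices also give $\delta R\le C\varepsilon\lambda$.

For Lemma 1, take $\tau=c_1\alpha/(\sqrt NR)$. Choose the absolute constant $c_1$ so that (9) holds and (17) is at most $\alpha$. Condition (2), with $c$ small, ensures $\tau\ge16\delta/\eta$. After $N$ regular steps, all blocks are closed, because there are $N$ templates. This is the asserted structure.

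For Theorem 2, take $\tau=c_1\alpha/(NR)$ and use (18) in the same way. With probability at least $1-\alpha$, all steps are clean and close distinct singletons. By (7), the impurity is at most $4\delta/\tau$. This is bounded by both $\eta$ and $CN\lambda\varepsilon/\alpha$. ∎

### E) Proof of Theorem 3

Work on the event that all VCA steps are regular. We show that each AVMAX update leaves a regular state with all blocks closed.

When position $k$ is updated, there is an index $j$ at which its template is positive and all other templates vanish. This is clear for a singleton. For a pair, the earlier position is reached first, and we take the index not covered by the later template. We will show that the new template can be $\mathbf e_j$. The pair then splits into two singletons before its later position is reached.

Take $\mathbf W$ from Lemma 2. Then $\mathbf w_j^T\mathbf y_l=0$ for $l\ne k$, and $\mathbf w_j^T\mathbf y_k>0$. The update therefore maximizes $|\mathbf w_j^T\mathbf y[n]|$, or $\mathbf w_j^T\mathbf y[n]$ in the signed version.

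Every entry of $\mathbf w_j-\mathbf e_j$ has magnitude at most $0.005$. A pure pixel of $j$ scores at least $W_{jj}-\varepsilon\|\mathbf w_j\|_2$, while every pixel satisfies

$$|\mathbf w_j^T\mathbf y[n]|\le W_{jj}-0.99(1-s_j[n])+\varepsilon\|\mathbf w_j\|_2.$$

The selected pixel consequently has

$$1-s_j\le2.03\,\varepsilon\|\mathbf w_j\|_2\le2.05\sqrt N\varepsilon.\tag{19}$$

Thus $\|\mathbf s-\mathbf e_j\|_1\le\eta/2$, and the state stays regular. After one cycle, all blocks are singletons and (3) holds with $r=1$.

For later updates, relabel the endmembers so that the template matrix is $\mathbf I$, and suppose that the impurity is at most $t$. Write $\mathbf Y=\mathbf I+\mathbf E$. Then $\mathbf w_j=\mathbf e_j-\mathbf E^T\mathbf w_j$, and each entry of $\mathbf E^T\mathbf w_j$ has magnitude at most $2.01t+\varepsilon\|\mathbf w_j\|_2$. Hence

$$\|\mathbf w_j\|_2\le\frac{1+2.01\sqrt Nt}{1-10^{-4}}.$$

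By (19), the new pixel has $1-s_j\le2.1\varepsilon+\gamma t$, where $\gamma=5\sqrt N\varepsilon\le5\cdot10^{-4}$. For $t=3\varepsilon+\gamma^r$, this is at most $3\varepsilon+\gamma^{r+1}\le t$. The bound $t$ therefore holds throughout cycle $r+1$, and (3) follows by induction.

Finally, $3\varepsilon+\gamma\le10^{-3}$. If $r\ge2+\frac16\log_{10}N$, then $\gamma^{r-1}\le10^{-3}N^{-1/2}$, and so $\gamma^r\le\varepsilon$. ∎

### F) Proof of Theorem 4

*The image.* Take $n=\lfloor N/2\rfloor$ *ordinary* endmembers and $n_0=N-n$ *bright* endmembers, with

$$\mathbf A=\mathrm{diag}(\mathbf I_n,\sqrt{n_0}\,\mathbf I_{n_0}).$$

Let $\mathbf b$ be the uniform probability vector on the bright indices. In the coordinates $\mathbf y=\mathbf A^{-1}\mathbf x$, the pixels are all the vectors $\mathbf e_i$ and, for ordinary $i<j$,

$$\mathbf y_{ij}=(1+\theta)(\mathbf e_i+\mathbf e_j)/2-\theta\mathbf b.$$

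The abundance vector of $\mathbf y_{ij}$ is $(\mathbf e_i+\mathbf e_j)/2$. All pixels satisfy $\mathbf 1^T\mathbf y=1$, we have $L\le N^2$, and $\varepsilon=\theta\sqrt{3/2}$. Take $\theta=\omega/(2N\ln N)$ for part 1, and $\theta=\omega/(2\sqrt N\ln N)$ for part 2.

*The bright pixels are selected first.* With probability $1-o(1)$, all ordinary coordinates of $\mathbf u=\mathbf A^T\mathbf g$ have magnitude at most $3\sqrt{\ln N}$ in all steps. A bright pure pixel then wins whenever some bright coordinate exceeds $12\sqrt{\ln N}$ in magnitude. With $d$ bright pixels remaining, the probability that none does is at most $(12\sqrt{\ln N/n_0})^d$. The sum over $d\ge1$ is $o(1)$.

We condition on the first $n_0$ selections being the bright pure pixels. From then on, $\mathbf u$ vanishes on the bright indices.

*A graph process.* On the ordinary indices, represent a selected pure pixel by a loop and a selected $\mathbf y_{ij}$ by an edge. A loop imposes $u_i=0$, and an edge imposes $u_i=-u_j$. Thus $\mathbf u$ vanishes on every component that contains a loop or an odd cycle. We call these components *closed*.

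The selections are almost surely linearly independent, so every other component is a tree. On a tree with $v$ vertices, $\mathbf u$ takes the values $\pm\xi$ on the two color classes, where $\xi\sim\mathcal N(0,1/v)$. These variables are independent across trees. Each step reduces the number of trees by one.

An edge from a tree to a closed component is never selected, since its endpoint in the tree scores higher. A loop is never selected on a tree with at least three vertices, since an edge between two vertices of the same color scores $1+\theta$ times as much. No tree remains at the end. Therefore, once a tree with at least three vertices forms, the final graph contains an odd cycle of length at least three.

*AVMAX preserves an odd cycle.* Consider a nonsingular selection that contains all bright pure pixels. Each graph component has as many selected pixels as vertices, and contains either one loop or one odd cycle. For the position being updated, let $\mathbf f^T\mathbf y$ be the linear function that is one on the current pixel and zero on the other selected pixels.

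Suppose first that the position is bright, and put $a=\theta/((1+\theta)n_0)$. The values $f_i-a$ alternate in sign along selected edges. They equal $-a$ at a loop and zero on an odd cycle. Hence $0\le f_i\le2a$ for every ordinary $i$. All other pixels score less than one in magnitude, so the bright pixel stays.

Updating an ordinary position outside a given odd cycle leaves that cycle intact. Removing an edge of the cycle turns its component into a tree. The vector $\mathbf f$ then equals $\pm1/(1+\theta)$ on the color classes of that tree, and zero elsewhere. Every maximizer is an edge between two vertices of the same color, which creates an odd cycle again. This holds for both versions of AVMAX.

*The probability of merging.* Consider a VCA step at which there are at least $n^{1/4}$ trees, each with at most two vertices. Reveal which tree has the largest magnitude $|\xi|$, and reveal the magnitudes of all the others. Let $M$ be the largest of the latter.

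Each tree has $\xi^2\ge(\ln n)/8$ with probability at least $n^{-1/8-o(1)}$. By independence and a union bound, $M^2\ge(\ln n)/8$ in all these steps, except with probability $o(1)$.

Given the revealed information, the leading magnitude $m$ is the absolute value of a centered Gaussian of variance at most one, conditioned to exceed $M$. Therefore

$$\Pr\big(m>(1+\theta)M\big)\le e^{-\theta M^2}.$$

Independently of the magnitudes, the top two trees contain vertices of equal sign with probability at least $1/2$. If they do and $m\le(1+\theta)M$, then an edge joining them wins, because $(1+\theta)(m+M)/2>m$. Whenever $M^2\ge(\ln n)/8$, the leading tree thus merges with another with conditional probability at least

$$q_0=\tfrac12(1-n^{-\theta/8})=(1+o(1))\,\theta\ln n/16.$$

*Part 1.* Here $q_0=(1+o(1))\omega/(32N)$. The probability that no edge is selected in the first $\lfloor n/2\rfloor$ ordinary steps is at most $(1-q_0)^{\lfloor n/2\rfloor}+o(1)\le e^{-c\omega}+o(1)$.

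*Part 2.* Here $q_0=(1+o(1))\omega/(32\sqrt N)$. Consider the event that no tree with three or more vertices forms while at least $n^{1/4}$ trees remain. By comparison with a binomial variable, outside an event of probability $o(1)$, at least $nq_0/4$ two-vertex trees are then created in the first $\lfloor n/2\rfloor$ ordinary steps.

All but at most $n^{1/4}$ of these trees must be closed by loops before the number of trees falls below $n^{1/4}$. A tree can receive a loop only when it leads. For large $N$, there are thus at least $nq_0/5$ steps in which a two-vertex tree leads, and it merges in none of them. The conditional bound above applies after the leading tree is revealed. The probability of this event is therefore at most

$$(1-q_0)^{nq_0/5}+o(1)\le e^{-c\omega^2}+o(1).$$

Otherwise VCA produces an odd cycle, and AVMAX always retains one. Its edges are at least three equal mixtures. ∎
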